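\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}[1]{\mathcal{R}_{#1}}
\newcommand{\clr}{\textsc{clr}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title[An Isolated Discontinuity in Clearance]{Thin Wave Envelopes and an Isolated Discontinuity in Clearance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Minimal time function, Discontinuous value function, Local controllability}
\subjclass[2020]{93B03, 93B05, 49N60}

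\begin{document}

\begin{abstract}
Armstrong, Denny and LeCrone showed that a point obstacle at which the minimal Hamiltonian is positive forces discontinuities of the clearance (or minimum time) function in free space. We study how far this extends for smooth single-input systems $\dot x=f(x)+ug(x)$, $|u|\le1$, on $\RR^n$, $n\ge2$. Positivity can be weakened to the necessary condition, failure of small-time local controllability, for generic systems and for analytic planar systems in which $f$ and $g$ do not both vanish at the obstacle. The discontinuity set can then be thin: in polynomial examples it is a topological manifold of any prescribed dimension from $1$ to $n-1$. In general the weakening is false. For every $n\ge3$ we give a globally controllable polynomial single-input system whose minimum time function is discontinuous at the obstacle and nowhere else.
\end{abstract}

\maketitle

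\section{Introduction}

This paper asks whether a discontinuity of clearance at an obstacle has to spread into free space. We consider smooth single-input systems
\begin{equation}\label{eq:sys}
 \dot x=f(x)+u\,g(x),\qquad |u|\le1,\qquad x\in\RR^n,\quad n\ge2,
\end{equation}
and an obstacle consisting of one point. The clearance of a state is the least time in which it can be steered to the obstacle.

The question comes from work of Armstrong, Denny and LeCrone \cite{ADL}, motivated by motion planning. They identify the discontinuities in free space with the \emph{wave envelope} $E$, the set of points that stay on the boundary of the reachable sets while these sets grow. They prove that $E$ propagates along optimal trajectories, so that it contains an arc whenever it is nonempty. They also prove that $E$ is nonempty if the minimal Hamiltonian at the obstacle is positive in some direction, that is, if the system cannot stand still there \cite[Theorems 3.5, 5.3, 5.5]{ADL}. In that case $E$ contains the whole boundary of a small reachable set in a punctured neighborhood of the obstacle.

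A necessary condition for $E\ne\emptyset$ is that small-time local controllability (STLC) fail at the obstacle, or equivalently that clearance be discontinuous there. The best possible extension of the existence result would say that this condition is sufficient. We prove that extension for generic systems. Our main result is that it is false for polynomial systems in every dimension $n\ge3$. In $\RR^3$ the example is
\begin{equation}\label{eq:intro}
 \dot x_1=u,\qquad \dot x_2=x_1,\qquad
 \dot x_3=x_1^2(x_1^4-9x_2^2)^2+9x_1^2x_2^4-x_2^6 .
\end{equation}
The minimum time to the origin is finite and locally bounded, and it has exactly one point of discontinuity.

Discontinuities of exit times are classically studied through semipermeable surfaces; see Cardaliaguet \cite{Car}. Colombo, Nguyen and Nguyen \cite{CNN} describe the non-Lipschitz set for classes of linear and planar systems with continuous minimum time. The closest precedent we know for \eqref{eq:intro} is Zermelo navigation in a critical wind. There the velocity sets are full-dimensional ellipsoids, which may have $0$ on their boundary, and Caponio, Javaloyes and S\'anchez prove that the travel time is continuous off the diagonal \cite[Theorem 4.5]{CJS}. For example, if the velocity set is the closed unit ball centered at $-e_1$, the time from $x\neq0$ to the origin is $|x|^2/(2x_1)$ for $x_1>0$ and is infinite otherwise. As a map into $[0,\infty]$ it is discontinuous only at $0$. This effect comes from the curvature of the velocity set at $0$, whereas the velocity sets of \eqref{eq:sys} are segments.

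For single-input systems, obstructions to STLC have been studied in depth; see Sussmann \cite{Sus83} and Beauchard and Marbach \cite{BM}. These results give a discontinuity at the obstacle itself. To our knowledge, no analytic single-input system was known in which the minimum time is finite and this discontinuity is the only one.

The paper is arranged as follows. Section \ref{sec:def} fixes the setting and recalls what we need from \cite{ADL}.

Section \ref{sec:rest} treats obstacles at which the system can stand still. We show that $E\neq\emptyset$ if and only if STLC fails, in two cases: for an open dense set of systems and every position of the obstacle (Theorem \ref{thm:generic}), and for analytic planar systems whose velocity set at the obstacle is not $\{0\}$ (Theorem \ref{thm:plane}). At an equilibrium with interior control where the linearization has exactly one uncontrollable direction and Sussmann's quadratic obstruction holds, the part of $E$ with small clearance consists of exactly two arcs (Theorem \ref{thm:arcs}). Such points occur in an open set of systems in each dimension $n\ge3$. Thus the arcs found in \cite{ADL} cannot in general be enlarged to surfaces.

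Section \ref{sec:chain} reduces the computation of $E$, for a class of triangular systems, to a variational problem. This gives polynomial systems with $E\cup\{0\}$ homeomorphic to $\RR^k$, for each $1\le k\le n-1$ (Theorem \ref{thm:fuller}).

Section \ref{sec:main} contains the main result, Theorem \ref{thm:main}, which covers \eqref{eq:intro} and its versions in higher dimensions. By Theorem \ref{thm:plane}, three is the least dimension $n\ge2$ in which such an analytic example exists. We end with consequences for the criterion for envelope generators in \cite[Theorem 5.12]{ADL}.

\section{Definitions and Assumptions}\label{sec:def}

We work in the framework of \cite{ADL} with running cost $1$, and we translate the obstacle to the origin. Free space is then dense, so every trajectory is admissible. The velocity sets and the minimal Hamiltonian are
\[
 F(x)=\{f(x)+ug(x):|u|\le1\},\qquad h_F(x,\xi)=\min_{v\in F(x)}\langle v,\xi\rangle .
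\]
Thus $h_F(0,\xi)>0$ for some $\xi$ if and only if $0\notin F(0)$.

\begin{ass}[Standing Hypothesis]\label{ass}
The fields $f,g$ are $C^\infty$ on $\RR^n$, $n\ge2$, and for each measurable $u:\RR\to[-1,1]$ the solutions of \eqref{eq:sys} exist for all time.
\end{ass}

Global existence follows from the linear growth assumed in \cite{ADL}. It also holds for our polynomial examples, which are triangular.

\begin{definition}\mbox{}
\begin{enumerate}
\item The \textbf{clearance} $\clr(x)\in[0,\infty]$ is the infimum of the durations of trajectories from $x$ to $0$. Its upper envelope is $\clr^*(x)=\lim_{r\to0}\sup_{B_r(x)}\clr$.
\item The \textbf{reverse reachable sets} are $\R{\rho}=\{\clr<\rho\}$ and $K_\rho=\{\clr\le\rho\}$.
\item The \textbf{wave envelope} $E$ is the set of $x\ne0$ that lie in $\partial\R{\mu}\cap\partial\R{\rho}$ for some $0<\mu<\rho<\infty$.
\item The origin is an \textbf{envelope generator} if there are $x_j\in E$ with $x_j\to0$ and $\clr(x_j)\to0$.
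\item The system is \textbf{STLC} if $\clr^*(0)=0$.
\end{enumerate}
\end{definition}

By Filippov's theorem \cite[Chapter 10]{AS}, the sets $K_\rho$ are compact and finite clearances are attained. In particular $\clr$ is lower semicontinuous. Continuity always refers to maps into $[0,\infty]$. The letter $C$ denotes constants that may change from line to line.

The next proposition collects what we use from \cite[Theorems 5.3, 5.5 and 3.5]{ADL} and their proofs. For a point obstacle the arguments are short, and we recall them.

\begin{proposition}\label{prop:basic}\mbox{}
\begin{enumerate}
\item A point $x\ne0$ lies in $E$ if and only if $\clr(x)<\clr^*(x)$, that is, if and only if $\clr$ is discontinuous at $x$.
\item If $E\ne\emptyset$, then the system is not STLC, the origin is an envelope generator, and there is $\rho>0$ such that
\[
 \big(\partial\R{\mu}\cap\partial\R{\rho}\cap B_r(0)\big)\setminus\{0\}\ne\emptyset
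 \qquad\text{for all }r>0,\ 0<\mu<\rho .
\]
\item If $0\notin F(0)$, then $E\ne\emptyset$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $x\in\partial\R{\mu}\cap\partial\R{\rho}$, then $\clr(x)\le\mu<\rho\le\clr^*(x)$. Conversely, $x\in\partial\R{\rho}$ whenever $\clr(x)<\rho<\clr^*(x)$.

(b) Let $x(\cdot)$ be an optimal trajectory of duration $\tau$ with $x(0)\in E$, and let $0<\rho<\clr^*(x(0))-\tau$. Applying its control to points near $x(0)$ gives $\clr^*(x(t))\ge\clr^*(x(0))-t>\rho$ on $[0,\tau]$. Also $\clr(x(t))\le\tau-t$, and $x(t)\ne0$ for $t<\tau$. The three statements follow by taking $t=\tau$ and $t\uparrow\tau$.

(c) There are a unit vector $\xi$ and $h,\rho>0$ with $h_F(\cdot,\xi)\ge h$ on $K_\rho$. Hence $h\,\clr(x)\le-\langle x,\xi\rangle$ on $K_\rho$. So $\R{\rho}$ lies in a half-space and agrees with $\R{\rho/2}$ in $B=B_{h\rho/2}(0)$. The connected set $B\setminus\{0\}$ meets $\R{\rho}$ and its complement. It therefore meets $\partial\R{\rho}$, and every such point lies in $E$.
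\end{proof}

We will use (a) in the form
\begin{equation}\label{eq:crit}
 x\ne0,\quad \clr(x)<\rho,\quad x\notin\operatorname{int}K_\rho
 \qquad\Longrightarrow\qquad x\in E .
\end{equation}

\section{Persistent Boundaries at Rest Points}\label{sec:rest}

Suppose that $g(0)\ne0$ and $f(0)+u_0g(0)=0$ with $|u_0|\le1$. Replace $f$ by $f+u_0g$, and replace $g$ by $-g$ if $u_0=1$. In flow-box coordinates for $g$ the system becomes
\begin{equation}\label{eq:normal}
 \dot x=f(x)+ue_1,\qquad u\in[\alpha,\beta],\qquad f(0)=0,\qquad \alpha\le0<\beta .
\end{equation}
Here $\alpha=0$ exactly when $|u_0|=1$. Put
\[
 A=Df(0),\qquad S=\operatorname{span}\{A^je_1:j\ge0\}.
\]
The space $S$ and the vectors $[g,f](0)=Ae_1$ and $[g,[g,f]](0)=\partial_1^2f(0)$ do not depend on the coordinates.

For small $\rho$, every trajectory on $[0,\rho]$ that ends at $0$ stays in the chart and is $O(\rho)$. Since one can wait at $0$, the initial points of these trajectories form exactly $K_\rho$. For a nonzero $c\in\{\alpha,\beta\}$, let $\gamma_c(s)$ be the point steered to $0$ in time $s$ by the constant control $c$. It is nonzero for small $s>0$.

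Given a trajectory $x(\cdot)$ with control $u$, call a row vector $p(\cdot)$ an \emph{adjoint} if $\dot p=-p\,Df(x)$. The switching function $\sigma=pe_1$ satisfies
\begin{equation}\label{eq:switch}
 \dot\sigma=-p\,\partial_1f(x),\qquad \ddot\sigma=a(x,p)-u\,b(x,p)\quad\text{a.e.},
\end{equation}
where $a=p\,\big(Df\,\partial_1f-D(\partial_1f)f\big)$ and $b=p\,\partial_1^2f$. If $p$ annihilates $S$, then $a(0,p)=pA^2e_1=0$.

\begin{lemma}\label{lem:support}
Let $\rho$ be small, let $0<s<\rho$, and let $c\in\{\alpha,\beta\}$ be nonzero. Let $\bar x$ start at $\gamma_c(s)$, with control $\bar u=c$ on $[0,s]$ and $\bar u=0$ on $(s,\rho]$. Let $p$ be a nonzero adjoint along $\bar x$. Suppose that every trajectory $x$ with $x(\rho)=0$ satisfies
\begin{equation}\label{eq:support}
 \int_0^\rho\big(\sigma(u-\bar u)+Q\big)\,dt\ge0,
\end{equation}
where $\zeta=x-\bar x$ and $Q=p\big(f(x)-f(\bar x)-Df(\bar x)\zeta\big)$. Then $\gamma_c(s)\in E$.
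\end{lemma}

\begin{proof}
The integrand is the derivative of $p\zeta$, so the integral equals $-p(0)\zeta(0)$. Thus $K_\rho$ lies in a half-space whose boundary contains $\gamma_c(s)$. Apply \eqref{eq:crit}.
\end{proof}

\begin{proposition}\label{prop:end}
If $\alpha=0$ and $g(0)$, $[g,f](0)$ are independent, then $\gamma_\beta(s)\in E$ for all small $s>0$.
\end{proposition}

\begin{proof}
Fix $p_0$ with $p_0e_1=0$ and $p_0Ae_1=-1$, and take $p(s)=p_0$ in Lemma \ref{lem:support}. Then $\sigma(s)=0$ and $\dot\sigma=1+O(\rho)$. We have $u-\bar u\le0$ before time $s$ and $u-\bar u\ge0$ after it. Put $N=\|u-\bar u\|_{L^1}$. Since $|u-\bar u|\le\beta$,
\[
 \int_0^\rho\sigma(u-\bar u)\,dt\ge\frac12\int_0^\rho|t-s|\,|u-\bar u|\,dt\ge\frac{N^2}{8\beta}.
\]
Gronwall's inequality gives $|\zeta|\le CN$, so $\int_0^\rho|Q|\le C\rho N^2$. Hence \eqref{eq:support} holds for small $\rho$.
\end{proof}

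The bracket condition in the next theorem is Sussmann's obstruction to STLC \cite{Sus83}. The first half of the proof adapts the coercivity estimate behind that obstruction. The second half uses the standard distinction between hyperbolic and elliptic fold points of extremals; see Kupka \cite{Kup}.

\begin{theorem}\label{thm:arcs}
Suppose that $\alpha<0$ and $[g,[g,f]](0)\notin S$. Then for all small $\rho>0$,
\[
 E\cap\R{\rho}\ \supseteq\ \{\gamma_\alpha(s),\ \gamma_\beta(s):0<s<\rho\}.
\]
If in addition $\dim S=n-1$, then equality holds.
\end{theorem}

\begin{proof}
Fix $p_0$ annihilating $S$ with $p_0\,\partial_1^2f(0)=1$, and take $p(s)=p_0$ in Lemma \ref{lem:support}. On $[s,\rho]$ we have $p=p_0e^{-(t-s)A}$, so $\sigma=\dot\sigma=0$. On $[0,s]$ we have $\ddot\sigma=-c+O(\rho)$ by \eqref{eq:switch}, so $c\sigma\le0$. Thus $\sigma(u-\bar u)\ge0$ throughout.

Write $\zeta=(\zeta_1,\zeta')$. For small $\rho$, Taylor's formula gives $Q\ge\frac14\zeta_1^2-C|\zeta'|^2$. The control does not enter the equation for $\zeta'$, and $\zeta'(\rho)=0$. So $|\zeta'|\le C\int_0^\rho|\zeta_1|$, and therefore $\int_0^\rho|\zeta'|^2\le C\rho^2\int_0^\rho\zeta_1^2$. The constants do not depend on $s$ or $\rho$. This proves \eqref{eq:support}, and with it the inclusion.

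Now let $\dim S=n-1$. Let $x_0\in E$ with $s=\clr(x_0)<\rho$, and choose $s<s'<\min\{\rho,\clr^*(x_0)\}$. Then $x_0\in\partial K_{s'}$. Extend an optimal trajectory from $x_0$ to $[0,s']$ by waiting at $0$. We apply the maximum principle for boundary points of attainable sets \cite[Theorem 12.1]{AS} to the reversed system. It gives a nonzero adjoint $p$ such that, almost everywhere,
\[
 u=\alpha\ \text{ where }\sigma>0,\qquad u=\beta\ \text{ where }\sigma<0 .
\]
On $[s,s']$ the control is $0$, so $\sigma$ vanishes there and $p(s)$ annihilates $S$. After multiplying by a positive number, $p(s)=\pm p_0$. On $[0,s]$ the functions $a=O(\rho)$ and $b=\pm1+O(\rho)$ are Lipschitz in $t$.

We claim that the zeros of $\sigma$ in $[0,s]$ form an interval $[t_0,s]$. If $p(s)=p_0$, then \eqref{eq:switch} shows that $|\sigma|$ is convex on each interval where $\sigma\ne0$. Such an interval cannot have zeros of $\sigma$ at both ends, and the claim follows. If $p(s)=-p_0$, then $m_+=\alpha b-a$ and $m_-=a-\beta b$ are positive. Let $\sigma^\pm$ be the positive and negative parts of $\sigma$, and put
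\[
 N=\tfrac12\dot\sigma^2+m_+\sigma^++m_-\sigma^- .
\]
By \eqref{eq:switch}, and since $\dot\sigma=0$ a.e.\ on $\{\sigma=0\}$, we have $\dot N=\dot m_+\sigma^++\dot m_-\sigma^-$ a.e. Thus $|\dot N|\le CN$ and $N(s)=0$. So $\sigma\equiv0$, and the claim holds with $t_0=0$.

If $t_0<s$, then $u=a(x,p)/b(x,p)$ a.e.\ on $[t_0,s]$. So $(x,p)$ solves a smooth differential equation there. The curve $(0,p(s)e^{-(t-s)A})$ solves the same equation and has the same value at $s$. Hence $x(t_0)=0$, which contradicts $\clr(x_0)=s$. Therefore $\sigma\ne0$ on $[0,s)$, the control is constant, and $x_0$ is $\gamma_\alpha(s)$ or $\gamma_\beta(s)$.
\end{proof}

\begin{remark}
These one-dimensional envelopes cannot be perturbed away. For $n\ge3$ consider
\[
 \dot x_1=u,\qquad \dot x_j=x_{j-1}\quad(1<j<n),\qquad \dot x_n=x_n+x_1^2+x_{n-1}^2 .
\]
The equation $f+ug=0$ cuts out transversally the curve $x=re_{n-1}-r^2e_n$, $u=0$. Along this curve, with $A=D_x(f+ug)$,
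\[
 \det(g,Ag,\dots,A^{n-1}g)=2r,\qquad \det(g,Ag,\dots,A^{n-2}g,[g,[g,f]])=2 .
\]
By the implicit function and intermediate value theorems, every $C^2$-close pair has a rest point near $0$, with $|u_0|<1$, where the first determinant vanishes and the second does not. Equality in Theorem \ref{thm:arcs} holds for an obstacle at that point.
\end{remark}

\begin{theorem}\label{thm:generic}
For each $n\ge2$ there is a set of pairs $(f,g)$, open and dense in the Whitney $C^\infty$ topology, with the following property. For each pair in this set that satisfies Assumption \ref{ass}, and each position of the point obstacle, $E\ne\emptyset$ if and only if the system is not STLC at the obstacle.
\end{theorem}

\begin{proof}
Let $Z$ be the set of $2$-jets of $(f,g)$ such that $f+u_0g=0$ for some $u_0\in[-1,1]$, and at least one of the following holds:
\begin{itemize}
\item[(i)] $g=0$;
\item[(ii)] $|u_0|=1$ and $g,[g,f]$ are dependent;
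\item[(iii)] $S+\RR\,[g,[g,f]]\ne\RR^n$.
\end{itemize}
Here $S$ is generated from $g$ by $A=D(f+u_0g)$. The set $Z$ is closed and semialgebraic. We check that its codimension is at least $n+1$.

Case (i) has codimension $2n$. Where $g\ne0$, the existence of $u_0$ is a condition of codimension $n-1$. The matrix $A$ and the vector $[g,[g,f]]$ can then be varied freely through $Df$ and $D^2f$. So (ii) adds codimension $1+(n-1)\ge2$. The condition $\dim S=d<n$ says that $g,\dots,A^{d-1}g$ are independent and that $A$ maps the last of these into their span. It has codimension $n-d$. If $d=n-1$, then (iii) imposes one more equation. So (iii) also adds codimension at least $2$.

By Thom's jet transversality theorem \cite[Chapter II, \S4]{GG}, applied to the strata of $Z$, the pairs whose $2$-jet avoids $Z$ at every point form a dense set. This set is open because $Z$ is closed.

Take such a pair and suppose that STLC fails. If $0\notin F(0)$, use Proposition \ref{prop:basic}(c). If $|u_0|=1$, use Proposition \ref{prop:end}. If $|u_0|<1$, then $S\ne\RR^n$, since a controllable linearization implies STLC \cite[Theorem 3.8]{Cor}. As (iii) fails, Theorem \ref{thm:arcs} applies. In each case $E\ne\emptyset$. The converse is Proposition \ref{prop:basic}(b).
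\end{proof}

In the plane, analyticity can replace genericity. The proof is a comparison with bang arcs, of the kind usual in planar control theory \cite{Sus87}.

\begin{theorem}\label{thm:plane}
Let $n=2$, let $f,g$ be real analytic near $0$, and suppose that $F(0)\ne\{0\}$. Then $E\ne\emptyset$ if and only if the system is not STLC.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:basic}, it suffices to assume $0\in F(0)$ and to show that the system is STLC or $E\ne\emptyset$. We then have $g(0)\ne0$, so \eqref{eq:normal} holds in analytic coordinates. Write $f_2(x)=\phi(x_1)+x_2\omega(x)$. If $\phi\equiv0$, then for small $\rho$ the set $K_\rho$ lies in the $x_1$-axis, and \eqref{eq:crit} applies to $\gamma_\beta(\rho/2)$. Otherwise $\phi$ vanishes at $0$ to a finite order $k\ge1$.

Suppose first that $\alpha<0$ and $k$ is odd. Fix $\delta>0$. Prescribe
\[
 x_1(t)=\varepsilon\sin(\pi t/\delta)+\eta(1-t/\delta),
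\]
and solve $\dot x_2=f_2(x)$ backward from $x_2(\delta)=0$. The control $u=\dot x_1-f_1(x)$ is admissible if $|\varepsilon|,|\eta|\le\varepsilon_0$ with $\varepsilon_0$ small. We have $x_1(0)=\eta$ and
\[
 x_2(0)=-\int_0^\delta\phi(x_1(t))\,e^{-\int_0^t\omega(x)}\,dt .
\]
This takes opposite signs at $(\varepsilon,\eta)=(\pm\varepsilon_0,0)$. By continuity and the intermediate value theorem, the points $x(0)$ cover a neighborhood of $0$. So the system is STLC.

In the remaining cases $\alpha=0$ or $k$ is even. After changing the sign of $x_2$ if necessary, $\phi>0$ for small $x_1<0$. The arc $\gamma_\beta$ is a graph $x_2=\Gamma(x_1)$ over $x_1\le0$. Extend $\Gamma$ to $x_1>0$ by the arc $\gamma_\alpha$ if $\alpha<0$, and by zero if $\alpha=0$. Along $\gamma_c$ we have $\Gamma'=f_2/(f_1+c)$. Hence $\Gamma$ is $C^{1,1}$ and $\Gamma=O(|x_1|^{k+1})$. It follows that $f_2\ge0$ on these arcs near $0$.

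Put $\Psi=\Gamma(x_1)-x_2$. Run any trajectory backward from $0$, and let $t$ denote backward time. Then
\[
 \frac{d\Psi}{dt}=f_2-\Gamma'(x_1)(f_1+u).
\]
The right side is Lipschitz in $x$. On $\gamma_c$ it equals $f_2\,(c-u)/(f_1+c)\ge0$. If $\alpha=0$, it equals $\phi(x_1)\ge-Cx_1$ on the positive $x_1$-axis. Thus $d\Psi/dt\ge-C(|\Psi|+\nu)$, where $\nu=0$ if $\alpha<0$ and $\nu=\max\{x_1,0\}$ if $\alpha=0$. In the latter case $u\ge0$ gives $d\nu/dt\le C(\nu+|\Psi|)$.

Let $t\le\rho$ with $\rho$ small, and put $M=\max_{[0,t]}|\Psi|$. Gronwall's inequality gives $\nu\le M$ on $[0,t]$. Hence
\[
 \Psi(t_2)\ge\Psi(t_1)-M/2\qquad\text{for }0\le t_1\le t_2\le t .
\]
Taking $t_1=0$ shows that $\Psi\ge-M/2$ on $[0,t]$. So $\Psi(t_1)=M$ for some $t_1$, and then $\Psi(t)\ge M/2\ge0$. Therefore $K_\rho\subseteq\{\Psi\ge0\}$, and $\gamma_\beta(\rho/2)\in E$ by \eqref{eq:crit}.
\end{proof}

\section{Envelopes over a Chain of Integrators}\label{sec:chain}

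Put $m=n-1$ and write $x=(q,z)\in\RR^m\times\RR$. For a smooth function $L$ with $L(0)=0$, consider
\begin{equation}\label{eq:chain}
 \dot q_1=u,\qquad \dot q_j=q_{j-1}\quad(2\le j\le m),\qquad \dot z=L(q),\qquad |u|\le1 .
\end{equation}
A \textbf{path} is a solution $q(\cdot)$ of the first $m$ equations, and its \textbf{action} is $\int L(q)\,dt$. A \textbf{loop} is a path from $0$ to $0$.

Let $V_t^-(q)$ and $V_t^+(q)$ be the least and greatest actions of paths from $q$ to $0$ on $[0,t]$, with $V^\pm_t(q)=\mp\infty$ if there are none. These paths form a convex set that is compact in the uniform norm. Their actions therefore fill an interval, and
\begin{equation}\label{eq:fibre}
 K_t=\{(q,z):V_t^-(q)\le-z\le V_t^+(q)\}.
\end{equation}

\begin{lemma}\label{lem:steer}\mbox{}
\begin{enumerate}
\item For each $\delta>0$, every sufficiently small $q$ is joined to $0$ in time $\delta$ by a path bounded by $C_\delta|q|$.
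\item Every $q$ is joined to $0$ by some path.
\item If $V_t^-(q)<-z<V_t^+(q)$, then $\clr^*(q,z)\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $q_m(\cdot)$ to be the Hermite interpolation polynomial with the required data at $0$ and $\delta$. It depends linearly on $q$.

For (b), put $D_\theta q=(\theta q_1,\theta^2q_2,\dots,\theta^mq_m)$. If $q(t)$ is a path, so is $D_\theta q(t/\theta)$. This reduces (b) to (a).

For (c), take the two controls that attain $V_t^\pm(q)$. Apply them to a nearby point $\tilde q$, and finish using (a). The resulting actions tend to $V_t^\pm(q)$ as $\tilde q\to q$. By \eqref{eq:fibre}, $K_{t+\delta}$ is a neighborhood of $(q,z)$, for every $\delta>0$.
\end{proof}

\begin{definition}
A path on $[0,T_2]$ is an \textbf{early minimizer} if it is not identically zero, vanishes on $[T_1,T_2]$ for some $T_1<T_2$, and has least action among paths on $[0,T_2]$ with the same endpoints.
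\end{definition}

\begin{lemma}\label{lem:early}
Suppose that $V_\delta^+(0)>0$ for all $\delta>0$. A point $(q,z)\ne0$ lies in $E$ if and only if some early minimizer starts at $q$ and has action $-z$.
\end{lemma}

\begin{proof}
Given such a minimizer, $\clr(q,z)\le T_1$. By \eqref{eq:fibre}, $\clr(q,z+\eta)>T_2$ for all $\eta>0$. So $(q,z)\in E$.

Conversely, let $(q,z)\in E$ and $\tau=\clr(q,z)$. An optimal trajectory gives a nonzero path from $q$ to $0$ with action $-z$. Appending a loop shows that $-z<V^+_{\tau+\delta}(q)$ for all $\delta>0$. Take $\delta<\clr^*(q,z)-\tau$. Lemma \ref{lem:steer}(c) then forces $V^-_{\tau+\delta}(q)=-z$. So the path, extended by zero to $[0,\tau+\delta]$, is an early minimizer.
\end{proof}

The unused time $T_2-T_1$ lets us compare an early minimizer with paths that miss the origin.

\begin{lemma}\label{lem:free}
Suppose that $L(q)=O(|q|^d)$ near $0$, and let $q(\cdot)$ be an early minimizer. Every path $\tilde q$ with $\tilde q(0)=q(0)$ and $|\tilde q(T_1)|$ sufficiently small satisfies
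\[
 \int_0^{T_1}L(q)\,dt\le\int_0^{T_1}L(\tilde q)\,dt+C|\tilde q(T_1)|^d .
\]
\end{lemma}

\begin{proof}
Steer $\tilde q(T_1)$ to $0$ during $[T_1,T_2]$ by Lemma \ref{lem:steer}(a), and use minimality.
\end{proof}

We first apply these lemmas to Fuller's problem \cite{Ful,ZB} and its analogues of other orders. That the minimizers reach the origin in finite time is classical; we include the scaling argument.

\begin{theorem}\label{thm:fuller}
Let $1\le k\le n-1$ and $L=q_k^2$. Then the discontinuity set $E\cup\{0\}$ of $\clr$ is the graph of a continuous map $\RR^k\to\RR^{n-k}$.
\end{theorem}

\begin{proof}
For $a\in\RR^k$, let $W(a)$ be the infimum of $\int_0^\infty q_k^2\,dt$ over solutions of the first $k$ equations that start at $a$. The function $W$ is finite and convex, hence continuous. By compactness and strict convexity there is a unique minimizer $q^a$. Also $W(a)>0$ for $a\ne0$, and $W(D_\theta a)=\theta^{2k+1}W(a)$.

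The set $\{W=1\}$ is compact and omits $0$. So there is $\kappa\in(0,1)$ such that $\int_0^1q_k^2\ge\kappa$ for every solution starting in this set. By scaling and the principle of optimality, $W$ decreases along $q^a$ from any value $W_0$ to at most $(1-\kappa)W_0$ in time $W_0^{1/(2k+1)}$. Summing a geometric series, $q^a$ vanishes after time $CW(a)^{1/(2k+1)}$. Compactness, uniqueness and the continuity of $W$ now show that $q^a$ depends continuously on $a$ in the uniform norm.

Complete $q^a$ to a path by $q_j^a(t)=-\int_t^\infty q^a_{j-1}$ for $k<j\le m$. The map
\[
 G(a)=\big(q^a_{k+1}(0),\dots,q^a_m(0),-W(a)\big)
\]
is continuous, and $G(0)=0$. Nonzero loops have positive action, so Lemma \ref{lem:early} applies. For $a\ne0$ the path $q^a$ is an early minimizer on a long enough interval. Thus $(a,G(a))\in E$. By Proposition \ref{prop:basic}(b), $\clr$ is also discontinuous at $0$.

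Conversely, let $q$ be an early minimizer, extended by zero, and let $a$ consist of the first $k$ entries of $q(0)$. Let $\hat q$ be the path from $q(0)$ with the control of $q^a$, so that $\hat q_k=q_k^a$. Apply Lemma \ref{lem:free} with $d=2$ to $q+\varepsilon(\hat q-q)$ and let $\varepsilon\downarrow0$. This gives $\int_0^\infty q_k(q_k^a-q_k)\ge0$, and hence $\int_0^\infty q_k^2\le W(a)$. By uniqueness $q_k=q_k^a$. Both paths vanish eventually, so $q=q^a$. Therefore $E$ lies in the graph of $G$.
\end{proof}

\section{An Isolated Discontinuity of Clearance}\label{sec:main}

To make $E$ empty while STLC fails, we need a function $L$ for which short loops have nonnegative action and there are no early minimizers. Two examples show where the difficulty lies.

\begin{ex}\mbox{}
\begin{enumerate}
\item \textbf{(A Smooth Planar System)} Let $m=1$ and $L=L_1-L_2$. Here $L_1,L_2\ge0$ are smooth even functions, each a sum of bumps accumulating at $0$, and all the bumps have disjoint supports. Choose the bumps of $L_2$ so small that $L_2(s)\le N(s):=\int_0^{|s|}L_1$. A loop of duration at most $1$ and amplitude $s>0$ has action at least $2N(s)-N(s)>0$. So $\clr(0,z)>1$ for $z>0$, and STLC fails. Every nonzero path to $0$ passes a point where $L<0$, and waiting there is better than waiting at $0$. So $E=\emptyset$ by Lemma \ref{lem:early}. Thus Theorem \ref{thm:plane} needs analyticity.

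\item \textbf{(A Quadratic System)} Let $m=2$ and $L=q_1^2-q_2^2$, a system of the type studied by Brockett \cite{Bro}. Waiting at a point $(0,q_2)\neq0$ is again better than waiting at $0$. But a path that brakes fully into the origin passes no such point, and by Theorem \ref{thm:arcs} both bang arcs lie in $E$ near $0$.
\end{enumerate}
\end{ex}

\subsection{Stopping Maneuvers}

Our example keeps the reward for waiting. It also makes overshooting the origin cheaper than braking into it. Let $m\ge2$, and write $y=q_2$ and $v=q_1=\dot y$. Put
\[
 P(y,v)=v^2(v^4-9y^2)^2+9v^2y^4=v^{10}-18v^6y^2+90v^2y^4 .
\]
Then $P\ge0$. The rescaling $y(t)\mapsto\theta^2y(t/\theta)$ preserves the constraint $|\ddot y|\le1$ and multiplies $\int P\,dt$ by $\theta^{11}$. For $y>0$ and $v<0$ we have
\begin{equation}\label{eq:phi}
 \frac{P}{|v|}=y^{9/2}\varphi(w),\qquad\text{where}\quad w=\frac{|v|}{\sqrt y},\quad \varphi(w)=w^9-18w^5+90w .
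\end{equation}
Full braking into the origin corresponds to $w=\sqrt2$. Since $\varphi'(w)=9\big((w^4-5)^2-15\big)$,
\begin{equation}\label{eq:shape}
 \varphi\text{ is strictly concave on }[0,\sqrt2],\qquad \varphi'>0\text{ on }[0,1],\qquad \varphi'(\sqrt2)=-126 .
\end{equation}

\begin{definition}
A \textbf{stopping maneuver} from $w\ge0$ is a $C^{1,1}$ function $y$ on some interval $[0,\theta]$, $\theta\ge0$, with
\[
 |\ddot y|\le1,\qquad y(0)=1,\qquad \dot y(0)=-w,\qquad \dot y(\theta)=0 .
\]
The final position is free. Let $U(w)$ be the infimum of $\int_0^\theta P(y,\dot y)\,dt$ over these maneuvers. In particular $U(0)=0$.
\end{definition}

\begin{lemma}\label{lem:stop}
For $0<w\le\sqrt2$ we have $U(w)<\frac2{11}\varphi(w)$.
\end{lemma}

\begin{proof}
Let $e$ be a piecewise smooth $1$-Lipschitz function on $[y_*,1]$ that is positive on $(y_*,1]$, is a multiple of $y-y_*$ near $y_*$, and has $e(1)=w^2/2$. The equation $\dot y=-\sqrt{2e(y)}$ defines a stopping maneuver from $w$, since $\ddot y=e'(y)$ and $y_*$ is reached in finite time. Its integral is
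\[
 I(e)=\int_{y_*}^1\ell\big(y,\sqrt{2e(y)}\big)\,dy,\qquad \ell(y,s)=s^9-18s^5y^2+90sy^4 .
\]
The profile $e_0(y)=w^2y/2$ on $[0,1]$ has $I(e_0)=\frac2{11}\varphi(w)$ by \eqref{eq:phi}. We improve on it.

If $w<\sqrt2$, take a nonzero $\chi\in C_c^\infty(0,1)$ and put $e_\pm=\frac12(w\pm\varepsilon\chi)^2y$. These profiles are admissible for small $\varepsilon>0$. By strict concavity, $I(e_+)+I(e_-)<2I(e_0)$.

If $w=\sqrt2$, put $e_\varepsilon(y)=\min\{y+\varepsilon,\,2-y\}$ on $[-\varepsilon,1]$. The interval $[-\varepsilon,0]$ contributes $O(\varepsilon^{11/2})$. On $[0,1]$ we have $0\le e_\varepsilon-e_0\le\varepsilon$, with equality on the right for $y\le1-\varepsilon/2$. The derivative of $\ell(y,\sqrt{2e})$ with respect to $e$ is bounded for $0<y\le e\le2$. At $e=y$ it equals $\varphi'(\sqrt2)\,y^{7/2}/\sqrt2$. Dominated convergence gives
\[
 I(e_\varepsilon)=I(e_0)-14\sqrt2\,\varepsilon+o(\varepsilon). \qedhere
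\]
\end{proof}

\subsection{The Main Theorem}

From now on $L$ is any smooth function on $\RR^m$, even in each variable, such that
\begin{equation}\label{eq:L}
 L(q)=P(q_2,q_1)-q_2^6\qquad\text{in an open neighborhood of }0 .
\end{equation}
One may take the polynomial itself, which gives \eqref{eq:intro} when $n=3$. One may also multiply it by a cutoff. The system then has linear growth and satisfies all the standing hypotheses of \cite{ADL}.

\begin{proposition}\label{prop:none}
For such a function $L$ there are no early minimizers.
\end{proposition}

\begin{proof}
Suppose that $q$ is one, and let $\tau=\sup\{t:q(t)\ne0\}$. We may choose $T_1$ with $\tau<T_1<T_2$. After discarding an initial segment, we may assume that $q$ stays in the neighborhood in \eqref{eq:L}. The competitors below then stay there too. Lemma \ref{lem:free} holds with $d=6$.

Define $\lambda$ and $\sigma$ on $[0,T_1]$ by
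\[
 \dot\lambda=-L_y,\qquad \dot\sigma=-L_v-\lambda,\qquad \lambda(T_1)=\sigma(T_1)=0 .
\]
Both vanish on $[\tau,T_1]$. Let $\hat u$ be any control. Integration by parts shows that the control $u+\varepsilon(\hat u-u)$ changes the action on $[0,T_1]$ by $\varepsilon\int\sigma(\hat u-u)\,dt+O(\varepsilon^2)$. It moves the endpoint by $O(\varepsilon)$. So Lemma \ref{lem:free} gives $\int\sigma(\hat u-u)\ge0$. As $\hat u$ is arbitrary,
\begin{equation}\label{eq:bang}
 \sigma u=-|\sigma|\qquad\text{a.e.}
\end{equation}
It follows that $\frac{d}{dt}|\sigma|=-\dot\sigma u=\frac{d}{dt}(L+\lambda v)$ a.e. Hence
\begin{equation}\label{eq:ham}
 |\sigma|=L+\lambda v\qquad\text{on }[0,T_1].
\end{equation}

\medskip
\noindent\textbf{Claim 1:} The velocity $v$ has no zero in $[0,\tau)$.

At a zero of $v$, equation \eqref{eq:ham} reads $|\sigma|=-y^6$, so $y=0$. Suppose that $v(t_0)=0$ with $t_0<\tau$. Then $y$ vanishes at $t_0$, at $\tau$, and at every extremum between them. So $y\equiv0$ on $[t_0,\tau]$. Since $q(\tau)=0$, all of $q$ vanishes there, contrary to the definition of $\tau$. This proves Claim 1.

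\medskip
By the symmetry $q\mapsto-q$, we may assume that $v<0$ and $y>0$ on $[0,\tau)$. We have $v(t)^2/2=-\int_t^\tau vu\le y(t)$, so $w=|v|/\sqrt y$ takes values in $(0,\sqrt2]$. Put $\mu=\sigma/|v|$. By \eqref{eq:bang}, almost everywhere,
\[
 u=1\ \text{ where }\mu<0,\qquad u=-1\ \text{ where }\mu>0 .
\]
By \eqref{eq:ham}, $|\mu|\le P/|v|+|\lambda|$, which tends to $0$ as $t\uparrow\tau$. Differentiating, and using \eqref{eq:bang} and \eqref{eq:ham}, we find
\begin{equation}\label{eq:mu}
 \dot\mu=\frac{vL_v-L}{v^2}=y^4\varphi'(w)+\frac{y^6}{v^2},\qquad\qquad
 \dot w=\frac{w^2/2-u}{\sqrt y}.
\end{equation}
By \eqref{eq:shape}, $\mu$ is strictly increasing on every interval where $w\le1$.

\medskip
\noindent\textbf{Claim 2:} If $t_j<\tau$, $t_j\to\tau$ and $w(t_j)\to\bar w$, then
\[
 \limsup_{j\to\infty}\ y(t_j)^{-11/2}\int_{t_j}^\tau P(y,v)\,dt\ \le\ U(\bar w).
\]

Fix a stopping maneuver from $\bar w$, with integral $I$. Use its control with initial speed $w(t_j)$, and then brake to rest. This gives stopping maneuvers from $w(t_j)$ of bounded duration and amplitude, with integrals $I+o(1)$.

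Put $y_j=y(t_j)$, so that $y_j\to0$. Let $\tilde q$ follow $q$ until $t_j$, then perform the $j$th maneuver rescaled by $\theta=\sqrt{y_j}$, and then use $u=0$. For large $j$ the maneuver ends before $T_1$, and $P$ vanishes from then on. On $[t_j,T_1]$ both $y$ and $\tilde y$ are $O(y_j)$, and $\tilde v(T_1)=0$. For $i\ge3$ the difference $\tilde q_i-q_i$ is an iterated integral of $\tilde y-y$. Hence $|\tilde q(T_1)|=O(y_j)$. The terms $y^6$ and $\tilde y^6$ contribute $O(y_j^6)$ to the actions on $[t_j,T_1]$. So Lemma \ref{lem:free} gives
\[
 \int_{t_j}^\tau P(y,v)\,dt\le y_j^{11/2}\big(I+o(1)\big)+O(y_j^6).
\]
Since $6>11/2$, Claim 2 follows.

\medskip
\noindent\textbf{Claim 3:} We have $\liminf_{t\uparrow\tau}w(t)>0$.

Suppose that $w\le1$ on some interval $[t_0,\tau)$. Then $\mu$ increases strictly to $0$, so $u=1$ there. This gives $y=(\tau-t)^2/2$ and $w=\sqrt2$, a contradiction. Thus $w>1$ at times arbitrarily close to $\tau$.

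If the claim fails, there are therefore intervals $[a_j,b_j]\subset(0,\tau)$, with $a_j\to\tau$, such that $w\le1$ on $[a_j,b_j]$, $w=1$ at both endpoints, and the minimum of $w$ on $[a_j,b_j]$ tends to $0$. Let $t_j\in(a_j,b_j)$ be a minimum point. If $\mu(t_j)<0$, then $u=1$ near $t_j$. By \eqref{eq:mu}, $w$ would be strictly decreasing there, which is impossible. Hence $\mu(t_j)\ge0$, and so $\mu>0$ and $u=-1$ on $(t_j,b_j]$.

After rescaling, the path on $[t_j,b_j]$ is thus $s\mapsto1-w(t_j)s-s^2/2$. It continues until $w$ returns to $1$, which for large $j$ happens after $s=1/2$. As $P\ge0$,
\[
 \liminf_{j\to\infty}\ y(t_j)^{-11/2}\int_{t_j}^\tau P\,dt\ \ge\ \int_0^{1/2}P(1-s^2/2,-s)\,ds\ >\ 0=U(0).
\]
This contradicts Claim 2, and proves Claim 3.

\medskip
Finally, choose $t_j\uparrow\tau$ such that $w(t_j)\to\bar w$ and $\varphi(\bar w)=\liminf_{t\uparrow\tau}\varphi(w(t))$. By Claim 3, $0<\bar w\le\sqrt2$. Using $y$ as the variable of integration, \eqref{eq:phi} gives
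\[
 \int_{t_j}^\tau P\,dt=\int_0^{y(t_j)}y^{9/2}\varphi(w)\,dy\ \ge\ \tfrac2{11}\big(\varphi(\bar w)-o(1)\big)\,y(t_j)^{11/2}.
\]
Claim 2 now yields $\frac2{11}\varphi(\bar w)\le U(\bar w)$, which contradicts Lemma \ref{lem:stop}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$. Consider system \eqref{eq:chain} with
\[
 L=q_1^2(q_1^4-9q_2^2)^2+9q_1^2q_2^4-q_2^6,
\]
or with any smooth $L$ that is even in each variable and equals this polynomial near $0$. Then:
\begin{enumerate}
\item the clearance from $\{0\}$ is finite and locally bounded on $\RR^n$;
\item it is continuous at every point other than $0$, so $E=\emptyset$;
\item it is discontinuous at $0$, so the system is not STLC.
\end{enumerate}
The minimum time from the origin is likewise finite, locally bounded, and discontinuous only at $0$. In particular the system is globally controllable.
\end{theorem}

\begin{proof}
Let $\chi$ be the $(m-2)$th derivative of a nonzero function in $C_c^\infty(0,1)$. For fixed $\theta>0$ and small $\varepsilon>0$, the function $y(t)=\varepsilon\chi(t/\theta)$ is the second component of a loop on $[0,\theta]$. Its action is
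\[
 \varepsilon^6\Big(\frac{90}{\theta}\int_0^1\chi^4(\chi')^2-\theta\int_0^1\chi^6\Big)+O(\varepsilon^8).
\]
Thus there are arbitrarily short loops of positive action, and there is a loop of negative action. The first fact allows us to use Lemma \ref{lem:early}. Together with Propositions \ref{prop:none} and \ref{prop:basic}(a), it proves (b).

Given any $(q,z)$, steer $q$ to $0$ and then repeat a loop of positive or of negative action many times. This gives $V_t^-(q)<-z<V_t^+(q)$ for large $t$. Lemma \ref{lem:steer}(c) proves (a).

Choose $0<\delta\le\pi$ so that all loops of duration $\delta$ stay in the neighborhood in \eqref{eq:L}. For such a loop put $Y=y^3$. Since $P\ge9v^2y^4=\dot Y^2$, Wirtinger's inequality gives
\[
 \int_0^\delta L\,dt\ge\int_0^\delta(\dot Y^2-Y^2)\,dt\ge0 .
\]
By \eqref{eq:fibre}, $\clr(0,z)>\delta$ for all $z>0$. This proves (c).

Finally, put $\iota(q,z)=(-q_1,q_2,\dots,(-1)^mq_m,-z)$. If $x(t)$ is a trajectory, so is $\iota x(-t)$. Hence the minimum time from $0$ to $x$ equals $\clr(\iota x)$.
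\end{proof}

\begin{ex}
We apply Theorem \ref{thm:main} to the existence results of \cite{ADL}.
\begin{enumerate}
\item \textbf{(Persistent Boundary Points)} For the polynomial $L$ we may take $\delta=\pi$ above. Hence
\[
 \partial\R{\mu}\cap\partial\R{\rho}=\{0\}\qquad\text{for all }0<\mu<\rho\le\pi,
\]
and the same holds for the forward reachable sets. The origin persists on the boundary and no other point does. So positivity of the Hamiltonian in \cite[Theorem 3.5]{ADL} cannot be replaced by failure of STLC.

\item \textbf{(Envelope Generators)} By \cite[Theorem 5.12]{ADL}, a boundary point $y_0$ of a closed obstacle is an envelope generator under four conditions. The first is that $h_F(y_0,\xi)>0$ for some $\xi$. The second concerns an open ball touching $y_0$ with inner normal $\xi$: no obstacle boundary point in it may be reachable from free space in arbitrarily short time. The third is that small balls about $y_0$ meet free space in connected sets. The fourth is that $y_0$ can reach, and be reached from, free space in arbitrarily short time.

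Take the cutoff version of our system, with $y_0=0$ and $\xi=e_n$. The last three conditions hold, $h_F(0,\xi)=0$, and clearance is discontinuous at $y_0$. Yet $E=\emptyset$. So strict positivity cannot be relaxed to $h_F\ge0$ together with a discontinuity at $y_0$.

\item \textbf{(An Everywhere Positive Hamiltonian)} Add the equation $\dot x_0=1$ to the same system, and take the line $\RR\times\{0\}$ as the obstacle. The clearance of $(x_0,x)$ is $\clr(x)$. Now $h_F(\cdot,e_0)\equiv1$, and every condition in (b) except the second holds. Clearance is finite everywhere, discontinuous at every point of the obstacle, and continuous throughout free space. So the second condition cannot be replaced by a discontinuity at $y_0$ either.
\end{enumerate}
\end{ex}

\begin{thebibliography}{99}

\bibitem{AS} A.A. Agrachev, Yu.L. Sachkov,
{\it Control theory from the geometric viewpoint.}
Encyclopaedia of Mathematical Sciences, 87. Springer, Berlin, 2004.

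\bibitem{ADL} N. Armstrong, J. Denny, J. LeCrone,
Kinodynamic control systems and discontinuities in clearance.
arXiv:2208.07488 (2022).

\bibitem{BM} K. Beauchard, F. Marbach,
Quadratic obstructions to small-time local controllability for scalar-input systems.
{\it J. Differential Equations} {\bf 264} (2018), 3704--3774.

\bibitem{Bro} R. Brockett,
Controllability with quadratic drift.
{\it Math. Control Relat. Fields} {\bf 3} (2013), 433--446.

\bibitem{CJS} E. Caponio, M.A. Javaloyes, M. S\'anchez,
Wind Finslerian structures: from Zermelo's navigation to the causality of spacetimes.
arXiv:1407.5494.

\bibitem{Car} P. Cardaliaguet,
On the regularity of semipermeable surfaces in control theory with application to the optimal exit-time problem, Parts I and II.
{\it SIAM J. Control Optim.} {\bf 35} (1997), 1638--1671.

\bibitem{CNN} G. Colombo, K.T. Nguyen, L.V. Nguyen,
Non-Lipschitz points and the SBV regularity of the minimum time function.
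{\it Calc. Var. Partial Differential Equations} {\bf 51} (2014), 439--463.

\bibitem{Cor} J.-M. Coron,
{\it Control and nonlinearity.}
Mathematical Surveys and Monographs, 136. American Mathematical Society, Providence, RI, 2007.

\bibitem{Ful} A.T. Fuller,
Study of an optimum non-linear control system.
{\it J. Electronics Control} {\bf 15} (1963), 63--71.

\bibitem{GG} M. Golubitsky, V. Guillemin,
{\it Stable mappings and their singularities.}
Graduate Texts in Mathematics, 14. Springer, New York, 1973.

\bibitem{Kup} I. Kupka,
Geometric theory of extremals in optimal control problems. I. The fold and Maxwell case.
{\it Trans. Amer. Math. Soc.} {\bf 299} (1987), 225--243.

\bibitem{Sus83} H.J. Sussmann,
Lie brackets and local controllability: a sufficient condition for scalar-input systems.
{\it SIAM J. Control Optim.} {\bf 21} (1983), 686--713.

\bibitem{Sus87} H.J. Sussmann,
The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case.
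{\it SIAM J. Control Optim.} {\bf 25} (1987), 868--904.

\bibitem{ZB} M.I. Zelikin, V.F. Borisov,
{\it Theory of chattering control.}
Birkh\"auser, Boston, 1994.

\end{thebibliography}
\end{document}
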